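\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}_T}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Regret Analysis for Counterfactually Fair Causal Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online recommender is counterfactually fair if a customer's expected reward would change little had the customer's sensitive attribute been different. Huang, Zhang and Wu proposed the F-UCB algorithm for this problem, with regret $\tilde O(\sqrt{|\W|T}/\gamma)$, where $\W$ is a d-separation set and $\gamma$ is the fairness margin of a safe policy. We give a short proof of this bound with their parameter values, their failure probability and a smaller numerical constant. One inequality, applied to two vectors, controls the error of the fairness estimate and shows that policies with high reward are nearly fair. A single explicit mixture then gives optimism. The printed theorem is false if read literally. We make explicit the conditions that its original proof uses, correct a logarithm, and show by counterexamples that these corrections are needed.
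\end{abstract}

\section{Introduction}

Fairness of learned decisions can be measured in many ways. Counterfactual fairness \cite{kusner} compares an individual's outcome with the outcome under a different sensitive attribute. In online recommendation this comparison must be made in every round, while the rewards are still being learned.

Huang, Zhang and Wu \cite{hzw} studied this problem for causal bandits. Their D-UCB algorithm estimates one mean reward for each value of a d-separation set $\W$. Their F-UCB algorithm also restricts the choice to policies that are certified to be fair up to a threshold $\tau$. Let $\delta$ be the confidence parameter, $\delta_E=4|\W|T\delta$, and $\gamma$ the margin by which a safe policy meets the threshold. Their main result \cite[Theorem 3]{hzw} states that, with scale parameters $\alpha_c=1$ and $\alpha_r=2/\gamma$, with probability at least $1-\delta_E$,
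\begin{equation}\label{eq:printed}
\Reg\le\Big(\frac2\gamma+1\Big)\Big(2\sqrt{2T|\W|\log(1/\delta_E)}+4\sqrt{T\log(2/\delta_E)\log(1/\delta_E)}\Big).
\end{equation}

The only earlier proof we know for F-UCB is the one in \cite{hzw}, which adapts the analysis of Pacchiano et al.\ \cite{pgbj}. It uses two confidence events and splits into cases according to whether the optimal policy is certified. It then decomposes that policy, estimates the largest feasible weight in a mixture with the safe policy, and solves an inequality between ratios. The resulting condition is $\gamma(\alpha_r-1)\ge1+\alpha_c$, which the stated parameters do not satisfy.

We keep the idea of mixing with the safe policy, which is due to \cite{pgbj}, and remove those steps. We use the fact that the reward and the fairness discrepancy are linear functions of the same vector of means. One confidence event therefore serves both, and the discrepancy of a policy is at most one minus its reward. Optimism at the stated value $\alpha_r=2/\gamma$ then follows from one line, Eq.~\eqref{eq:chain}. The probabilistic part is one standard lemma, which we prove and which also gives the bound for D-UCB.

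Eq.~\eqref{eq:printed} cannot be proved verbatim. Regret has to be measured against fair policies, the counterfactual estimates have to be accurate, and $\log(1/\delta_E)$ has to read $\log(1/\delta)$. The argument in \cite{hzw} already works with all three. Section~\ref{sec:fucb} lists how our statement differs from the printed one, and Section~\ref{sec:examples} gives the counterexamples. Complete proofs are in Appendices~\ref{app:ducb} and~\ref{app:fucb}.

\section{Background}

We work in a Markovian structural causal model \cite{pearl} with discrete user features $\mathbf X$, arm features $\mathbf A$, intermediate features, and a reward $R$. Let $\W$ d-separate $R$ from $(\mathbf A\cup\mathbf X)\setminus\W$. We call a value $\w$ of $\W$ a \emph{cell} and write $|\W|$ for the number of cells. The only consequence of d-separation that we need is that, given the cell, the mean reward $\theta_\w=\E[R\mid\w]$ does not depend further on the user or the arm.

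We use the Azuma--Hoeffding inequality in the following form \cite[Lemma A.7]{cbl}. If $(\mathcal F_t)$ is a filtration and $Y_t\in[0,c]$ is $\mathcal F_{t+1}$-measurable, then for $u\ge0$,
\begin{equation}\label{eq:azuma}
P\Big(\sum_{t=1}^T\big(\E[Y_t\mid\mathcal F_t]-Y_t\big)>u\Big)\le\exp\Big(-\frac{2u^2}{Tc^2}\Big).
\end{equation}

\section{Bounding the Regret of Fair Causal Bandit}

This section describes the two algorithms of \cite{hzw} and states their guarantees. The assumptions are collected in Appendix~\ref{app:assumptions}.

\subsection{Modeling Policies via Cell Distributions}

In round $t$ a user $\x_t$ arrives. The learner chooses a policy $\pi_t$, which is a distribution over finitely many arms, draws $a_t\sim\pi_t$, and observes a cell $\w_t$ and a reward $r_t$. The policy space $\Pi_t$ is any nonempty compact set of policies, for example the deterministic ones. As in \cite{hzw,lu}, the distribution $p_a$ of the cell given $\x_t$ and arm $a$ is known. We omit the index $t$ within a round and write
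\[
p_\pi=\E_{a\sim\pi}[p_a],\qquad \mu_\pi=p_\pi\cdot\theta .
\]
Thus $\mu_\pi$ is the expected reward of $\pi$. The regret against policies $\pi_t^*$ is $\Reg=\sum_{t=1}^T(\mu_{\pi_t^*}-\mu_{\pi_t})$.

\subsection{D-UCB Algorithm}

Let $N_\w(t)$ count the visits to $\w$ before round $t$, and let $\bar\theta_\w(t)$ be their average reward, or $0$ if there are none. Given an estimate $\hat\theta$ of $\theta$, define
\begin{equation}\label{eq:index}
L=\log(1/\delta),\qquad
\beta_\w(t)=\sqrt{\frac{2L}{1\vee N_\w(t)}},\qquad
b_\pi=p_\pi\cdot\beta,\qquad
U_\pi=p_\pi\cdot\hat\theta+\alpha_r b_\pi .
\end{equation}
D-UCB takes $\hat\theta=\bar\theta$ and $\alpha_r=1$, and plays a maximizer of $U_\pi$ over $\Pi_t$. Its comparator $\pi_t^*$ maximizes $\mu_\pi$ over $\Pi_t$. The following is \cite[Theorem 1]{hzw}.

\begin{theorem}[Regret bound of D-UCB]\label{thm:ducb}
Under Assumptions~\ref{as:noise} and~\ref{as:means}, with probability at least $1-2\delta T|\W|-\exp\big(-\frac{|\W|\log^3T}{32\log(1/\delta)}\big)$, D-UCB satisfies
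\[
\Reg\le\sqrt{|\W|T\log T}\,\log T+\sqrt{32|\W|T\log(1/\delta)} .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Each round costs at most $2b_{\pi_t}$, and Lemma~\ref{lem:event} bounds the sum of these widths. See Appendix~\ref{app:ducb}.
\end{proof}

\subsection{Counterfactual Fairness}

Let $S\in\mathbf X$ be a sensitive attribute with values $s^+,s^-$. F-UCB is defined for the identifiable case, where no other user feature descends from $S$. Let $q_a$ be the distribution of the cell under arm $a$ when the sensitive attribute in $\x_t$ is flipped, and let $q_\pi=\E_{a\sim\pi}[q_a]$. Up to sign, the counterfactual discrepancy and its estimate are
\[
\Delta_\pi=(p_\pi-q_\pi)\cdot\theta,\qquad \hat\Delta_\pi=(p_\pi-q_\pi)\cdot\hat\theta .
\]

\begin{definition}[\cite{hzw}]
For the current user, $\pi$ is called $\tau$-fair when $|\Delta_\pi|\le\tau$.
\end{definition}

Since $|\Delta_\pi|\le1$, we take $\tau\le1$. The learner has a safe policy $\pi_0$ with $|\Delta_{\pi_0}|\le\Delta_0<\tau$ in every round, and we set $\gamma=\tau-\Delta_0$.

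The proof in \cite[Appendix D]{hzw} takes it as given that, once the rewards are accurately estimated,
\begin{equation}\label{eq:accuracy}
|\hat\Delta_\pi-\Delta_\pi|\le b_\pi\qquad\text{for all }\pi\in\Pi_t .
\end{equation}
This is a condition on the model. Over all errors with $|\hat\theta-\theta|\le\beta$, the largest value of the left side is $|p_\pi-q_\pi|\cdot\beta$. (Absolute values and inequalities of vectors are coordinatewise.) This is at most $p_\pi\cdot\beta$ for all positive $\beta$ if and only if $|p_\pi-q_\pi|\le p_\pi$, that is, $q_\pi\le2p_\pi$. We record this \emph{overlap} condition as Assumption~\ref{as:overlap}.

\subsection{F-UCB Algorithm}\label{sec:fucb}

F-UCB uses $\hat\theta=\bar\theta\vee0$ and the certificate $C_\pi=|\hat\Delta_\pi|+\alpha_c b_\pi$. It plays $\pi_t\in\argmax_{\pi\in\bar\Phi_t}U_\pi$, where
\begin{equation}\label{eq:fairset}
\bar\Phi_t=\big\{\lambda\pi+(1-\lambda)\pi_0:\ \pi\in\Pi_t,\ \lambda\in[0,1],\ \lambda C_\pi+(1-\lambda)\Delta_0\le\tau\big\}.
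\end{equation}
This set is compact and contains $\pi_0$. The comparator $\pi_t^*$ is a $\tau$-fair policy in $\Pi_t$ with the largest expected reward. For $\delta_E=4|\W|T\delta<1$, put
\[
B_T=2\sqrt{2T|\W|\log(1/\delta)}+\sqrt{T\log(2/\delta_E)\log(1/\delta)} .
\]

\begin{theorem}[Regret bound of F-UCB]\label{thm:fucb}
Let Assumptions~\ref{as:noise}--\ref{as:overlap} hold, and set $\alpha_c=1$ and $\alpha_r=2/\gamma$. With probability at least $1-\delta_E$, every policy played by F-UCB is $\tau$-fair and
\[
\Reg\le\Big(\frac{2}{\tau-\Delta_0}+1\Big)B_T .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
If the certificate of $\pi_t^*$ exceeds $\tau$ by at most $y$, the mixture with weight $\gamma/(\gamma+y)$ on $\pi_t^*$ is certified. Overlap gives $|\Delta_\pi|\le1-\mu_\pi$, and with it the bonus compensates for the lost weight. So each round costs at most $(\alpha_r+1)b_{\pi_t}$. See Appendix~\ref{app:fucb}.
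\end{proof}

The same proof gives the statement argued in \cite[Appendix D]{hzw}, in which Eq.~\eqref{eq:accuracy} itself is the premise. It needs neither overlap nor truncation.

\begin{theorem}[Regret bound for general estimators]\label{thm:general}
Let Assumptions~\ref{as:noise}--\ref{as:safe} hold, with $\alpha_c\ge1$ and $\gamma(\alpha_r-1)\ge1+\alpha_c$. Run F-UCB with $\hat\theta=\bar\theta$ or $\hat\theta=\bar\theta\vee0$, and with any estimate $\hat\Delta_\pi$ that is continuous in $\pi$. With probability at least $1-\delta_E$ the following holds: if Eq.~\eqref{eq:accuracy} is true in every round, then every policy played is $\tau$-fair and $\Reg\le(\alpha_r+1)B_T$.
\end{theorem}

\noindent\textbf{Remark.} Theorem~\ref{thm:fucb} lowers the constant $4$ in Eq.~\eqref{eq:printed} to $1$ and includes the fairness guarantee. It differs from the printed statement in five further ways. The first four are already used in the original proof.
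\begin{enumerate}
\item The comparator is $\tau$-fair. The text of \cite{hzw} names the unconstrained optimum, against which regret can be linear (Example 1).
\item The condition behind Eq.~\eqref{eq:accuracy} is stated. Without it regret can be linear (Example 2).
\item The logarithm is $\log(1/\delta)$, as in \cite[Proposition 2]{hzw}. The printed form fails for every fixed $\delta_E$ (Example 3). For the choice $\delta_E=1/T^2$ made in \cite{hzw}, it holds up to a factor $\sqrt2$ (Corollary~\ref{cor:rate}).
\item The learner may mix with $\pi_0$, which is charged its known discrepancy. The set $\{\pi:C_\pi\le\tau\}$ alone is empty in round one, where $b_\pi=\sqrt{2L}>1$.
\item Negative sample means are replaced by $0$. This convention is ours, and it changes nothing when rewards are nonnegative.
\end{enumerate}

\section{Examples}\label{sec:examples}

\subsection{Email Campaign Model}

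Overlap holds in the Email Campaign model of \cite[Appendix E.1]{hzw}. There gender affects the cell only through a binary variable $I_2$ with $P(I_2=1\mid\x,a)=(A_1+A_2+\E[I_4\mid\x])/12$. The tables give $2\le A_1+A_2\le7$ and $1.8\le\E[I_4\mid\x]\le3.3$. Flipping gender therefore multiplies the probability of a cell by at most $\max\{5.3/3.8,\ 3.2/1.7\}<2$.

\subsection{Counterexamples to the Literal Statement}

In each example $\Pi_t$ consists of two arms $0$ and $1$, rewards are noiseless, and every user has $S=s^+$. The safe policy is arm $0$, with $\Delta_0=0$. The parameters are those of Theorem~\ref{thm:fucb}, and $\pi(a)$ is the probability of arm $a$.

\medskip\noindent\textbf{Example 1 (the comparator).}
Let $\W=\{Z\}$, $R=Z$ and $\tau=1/4$. Let $Z$ be uniform on $\{0,1\}$ when $(A,S)=(1,s^+)$, and $0$ otherwise. Overlap holds and $\mu_\pi=\Delta_\pi=\pi(1)/2$. Every fair policy loses at least $1/4$ per round against arm $1$. So with probability at least $1-\delta_E$, F-UCB has regret at least $T/4$ against that arm.

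\medskip\noindent\textbf{Example 2 (overlap).}
Let $\W=\{A,S\}$, $R=A$ and $\tau=1/2$. Arm $1$ is fair and has reward $1$. Cells with $S=s^-$ are never visited. Before the first pull of arm $1$ we have $b_\pi\ge\pi(1)$, and afterwards $\hat\Delta_\pi=\pi(1)$. Hence $C_\pi\ge\pi(1)$, so $\pi_t(1)\le1/2$ and $\Reg\ge T/2$. No fair algorithm avoids this, because the reward $A\cdot\mathbf 1\{S=s^+\}$ produces the same data and makes $\pi(1)>1/2$ unfair. This is a tabular version of \cite[Proposition 1]{huh}. Note that overlap always fails when $S\in\W$.

\medskip\noindent\textbf{Example 3 (the logarithm).}
Fix $\delta_E$, and let $\W=\{A\}$ and $\tau=1$, so that $\alpha_r=2$ and $L=\log(8T/\delta_E)$. Let $T$ be a large multiple of $5$ and $g=2\sqrt{2L/T}\le1$. Arms $0$ and $1$ pay $1-g$ and $1$, and both are fair.

Suppose arm $0$ is pulled fewer than $T/5$ times. At the last pull of arm $1$, its index $U$ is at most $1+g\sqrt5/2$. The index of arm $0$ is larger: it is at least $1-g+g\sqrt5$, or equals $2\sqrt{2L}>4$ if that arm is unpulled. Since $\pi_0\in\bar\Phi_t$, arm $1$ cannot be pulled in that round, a contradiction.

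So arm $0$ is pulled at least $T/5$ times. Eq.~\eqref{eq:azuma} with $Y_t=a_t$ gives $\sum_t\pi_t(0)\ge T/10$ with probability at least $1-e^{-T/50}$. Then $\Reg\ge gT/10=\Omega(\sqrt{T\log T})$, whereas the right side of Eq.~\eqref{eq:printed} is $O(\sqrt T)$.

\section{Related Work}

\noindent\textbf{Causal Bandits.}
Lattimore et al.\ \cite{llr} used a causal graph to share observations among interventions. Lu et al.\ \cite{lu} analyzed a version of UCB \cite{auer} indexed by the parents of the reward, and \cite{hzw,bilodeau} treated general d-separation sets. Lemma~\ref{lem:event} is the usual argument from these works, and we claim no novelty for it.

\medskip\noindent\textbf{Safe Bandits.}
Pacchiano et al.\ \cite{pgbj,pgb} combined an inflated reward bonus with a pessimistic constraint, and proved optimism by mixing with a safe action. Theirs is the closest proof to ours. Liu et al.\ \cite{liu} extended it to constrained MDPs, and Hutchinson et al.\ \cite{hutchinson} gave a version that scales actions toward the origin. Weights of the form $\gamma/(\gamma+y)$ are familiar from these works and from arguments based on Slater's condition. In our normalization, \cite{pgbj,hutchinson} require $\alpha_r=1+2/\gamma$, and Theorem~\ref{thm:general} is a streamlined form of their argument. Their cost has its own unknown parameter, so they have no counterpart of $|\Delta_\pi|\le1-\mu_\pi$, which is what permits $\alpha_r=2/\gamma$ here.

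\medskip\noindent\textbf{Counterfactually Fair Bandits.}
Chen et al.\ \cite{chen} studied logistic rewards with a primal-dual method. Huh et al.\ \cite{huh} showed in that model that some coverage condition is necessary, and that the minimax rate under a full-rank condition is $T^{2/3}$. Overlap is a coverage condition on each arm: playing an arm gives information about its own counterfactual reward.

\section{Conclusions}

We proved the regret bound of F-UCB, in corrected form and with its original parameters, from one concentration lemma, one overlap inequality and one mixture. The same lemma gives the bound of D-UCB as originally stated. The examples show that the corrections to the comparator, the coverage and the logarithm cannot be omitted.

\appendix

\section{Nomenclature and Assumptions}\label{app:assumptions}

Let $\mathcal F_t$ contain the first $t-1$ rounds together with $\x_t$, $\Pi_t$ and $\pi_t$. Given $\mathcal F_t$, the cell $\w_t$ has distribution $p_{\pi_t}$. Users may arrive in any nonanticipating way. Assumptions~\ref{as:noise}--\ref{as:safe} are the noise, boundedness and safety assumptions of \cite{hzw} in our notation.

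\begin{assumption}\label{as:noise}
The noise $\xi_t=r_t-\theta_{\w_t}$ satisfies $\E[e^{u\xi_t}\mid\mathcal F_t,a_t,\w_t]\le e^{u^2/2}$ for all real $u$.
\end{assumption}

\begin{assumption}\label{as:means}
Every cell has $\theta_\w\in[0,1]$.
\end{assumption}

\begin{assumption}\label{as:safe}
The learner knows $\pi_0$ and $\Delta_0$ such that $\pi_0\in\Pi_t$ and $|\Delta_{\pi_0}|\le\Delta_0<\tau\le1$ in every round.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
In every round, $q_\pi\le2p_\pi$ for all $\pi\in\Pi_t$.
\end{assumption}

\begin{center}
\begin{tabular}{ll}
\toprule
$\theta,\ \bar\theta,\ \hat\theta$ & True cell means, sample means, and the estimate in use\\
$p_\pi,\ q_\pi$ & Factual and counterfactual cell distributions\\
$\mu_\pi,\ \Delta_\pi$ & Expected reward and counterfactual discrepancy\\
$\beta_\w,\ b_\pi$ & Confidence widths of a cell and of a policy\\
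$U_\pi,\ C_\pi$ & Reward index and fairness certificate\\
$L,\ \gamma$ & $\log(1/\delta)$ and $\tau-\Delta_0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Regret Bound of D-UCB}\label{app:ducb}

\begin{lemma}\label{lem:event}
Let Assumptions~\ref{as:noise} and~\ref{as:means} hold, with $\delta\le1/2$ and $0<\eta\le1$. For any learner, with probability at least $1-2|\W|T\delta-\eta$,
\[
\text{(i) }\ |\bar\theta(t)-\theta|\le\beta(t)\ \text{ for all }t\le T,\qquad
\text{(ii) }\ \sum_{t=1}^T b_{\pi_t}\le2\sqrt{2T|\W|L}+\sqrt{TL\log(1/\eta)} .
\]
\end{lemma}

\begin{proof}
(i) An unvisited cell has error at most $1\le\sqrt{2L}$. Fix $\w$ and $1\le n\le T$, let $I_t$ indicate that round $t$ is one of the first $n$ visits to $\w$, and put $M=\sum_{t\le T}I_t\xi_t$. Since $I_t$ is determined by $\mathcal F_t$ and $\w_t$, iterating Assumption~\ref{as:noise} gives $\E\exp(uM-\frac{u^2}2\sum_tI_t)\le1$. Hence $\E e^{uM}\le e^{nu^2/2}$, and Chernoff's bound gives $P(|M|>\sqrt{2nL})\le2\delta$. Whenever $N_\w(t)=n$, the error at $\w$ is $M/n$. Take a union bound over $\w$ and $n$.

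(ii) The variable $Y_t=\beta_{\w_t}(t)\in[0,\sqrt{2L}]$ has conditional mean $b_{\pi_t}$. By Eq.~\eqref{eq:azuma}, $\sum_tb_{\pi_t}\le\sum_tY_t+\sqrt{TL\log(1/\eta)}$ with probability at least $1-\eta$. A cell visited $n\ge1$ times contributes at most $\sqrt{2L}\,(1+\sum_{j=1}^{n}j^{-1/2})\le2\sqrt{2Ln}$ to $\sum_tY_t$. The visit counts sum to $T$, so $\sum_tY_t\le2\sqrt{2T|\W|L}$ by Cauchy--Schwarz.
\end{proof}

Since $\theta\ge0$, (i) also holds for $\bar\theta\vee0$. For either choice of $\hat\theta$, it gives
\begin{equation}\label{eq:sandwich}
\mu_\pi+(\alpha_r-1)b_\pi\ \le\ U_\pi\ \le\ \mu_\pi+(\alpha_r+1)b_\pi\qquad\text{for every policy }\pi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ducb}]
The claim is vacuous if $\delta>1/2$. Otherwise apply Lemma~\ref{lem:event} with $\log(1/\eta)=|\W|\log^3T/(32L)$. By Eq.~\eqref{eq:sandwich}, $\mu_{\pi_t^*}\le U_{\pi_t^*}\le U_{\pi_t}\le\mu_{\pi_t}+2b_{\pi_t}$. Summing with (ii) gives $\Reg\le\sqrt{32|\W|TL}+\sqrt{|\W|T(\log^3T)/8}$.
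\end{proof}

\section{Regret Bound of F-UCB}\label{app:fucb}

\begin{proof}[Proof of Theorem~\ref{thm:fucb}]
Work on the event of Lemma~\ref{lem:event} with $\eta=\delta_E/2$, which has probability at least $1-\delta_E$, and fix a round $t$. For $\pi\in\Pi_t$, overlap gives $|(p_\pi-q_\pi)\cdot v|\le p_\pi\cdot|v|$ for every vector $v$. Take $v=\hat\theta-\theta$ and then $v=\mathbf 1-\theta$. Since $(p_\pi-q_\pi)\cdot\mathbf 1=0$, we obtain
\begin{equation}\label{eq:two}
|\hat\Delta_\pi-\Delta_\pi|\le b_\pi,\qquad |\Delta_\pi|\le1-\mu_\pi .
\end{equation}
The first inequality gives $|\Delta_\pi|\le C_\pi$. As $\Delta$ is linear in the policy, every mixture in $\bar\Phi_t$ is $\tau$-fair.

Write $\mu,D,b,U,C$ for the values of $\mu_\pi,|\Delta_\pi|,b_\pi,U_\pi,C_\pi$ at $\pi=\pi_t^*$, and set
\[
m=\min\{1,b\},\qquad y=2b-(\tau-D)m .
\]
Since $0\le\tau-D\le1$, we have $y\ge m\ge0$ and $C\le D+2b\le\tau+y$. The estimated reward $p_{\pi_t^*}\cdot\hat\theta$ is nonnegative and at least $\mu-b$, so it is at least $\mu-m$. Using in turn $\gamma\alpha_r=2$, $\gamma\le\tau$, $m\le y$ and Eq.~\eqref{eq:two},
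\begin{equation}\label{eq:chain}
\gamma(U-\mu)\ \ge\ 2b-\gamma m\ \ge\ 2b-\tau m\ =\ y-Dm\ \ge\ (1-D)y\ \ge\ \mu y .
\end{equation}

Let $\lambda=\gamma/(\gamma+y)$. Then Eq.~\eqref{eq:chain} says $\lambda U\ge\mu$. Moreover $\lambda(\tau+y)+(1-\lambda)(\tau-\gamma)=\tau$, so $\lambda\pi_t^*+(1-\lambda)\pi_0\in\bar\Phi_t$. The index is linear in the policy, and $U_{\pi_0}\ge0$ by Eq.~\eqref{eq:sandwich}. Therefore
\[
\mu\ \le\ \lambda U+(1-\lambda)U_{\pi_0}\ \le\ U_{\pi_t}\ \le\ \mu_{\pi_t}+(\alpha_r+1)b_{\pi_t}.
\]
Summing over $t$ with Lemma~\ref{lem:event}(ii) gives $\Reg\le(\alpha_r+1)B_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use the same event and notation, with $y=(1+\alpha_c)b$. Eq.~\eqref{eq:accuracy} gives $|\Delta_\pi|\le C_\pi$, hence fairness, and also $C\le\tau+y$. Eq.~\eqref{eq:sandwich} gives $\gamma(U-\mu)\ge\gamma(\alpha_r-1)b\ge y\ge\mu y$. The last paragraph of the preceding proof now applies unchanged.
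\end{proof}

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:fucb}, let $T\ge2$ and $\delta_E\le1/T^2$. With probability at least $1-\delta_E$, the regret is at most $\sqrt2$ times the right side of Eq.~\eqref{eq:printed}. In particular, $\delta_E=1/T^2$ gives $\Reg=\tilde O(\sqrt{|\W|T}/\gamma)$.
\end{corollary}

\begin{proof}
If $T\ge4|\W|$, then $1/\delta=4|\W|T/\delta_E\le\delta_E^{-2}$, so $L\le2\log(1/\delta_E)$. Otherwise $\Reg\le T\le2\sqrt{T|\W|}$, which is below the right side of Eq.~\eqref{eq:printed}.
\end{proof}

\noindent\textbf{Remark.} Any bounded likelihood ratio suffices. If $q_\pi\le(1+\kappa)p_\pi$ with $\kappa\ge1$, divide $p_\pi-q_\pi$, $\tau$ and $\Delta_0$ by $\kappa$. The proof of Theorem~\ref{thm:fucb} then gives fairness and $\Reg\le(2\kappa/\gamma+1)B_T$ for $\alpha_c=\kappa$ and $\alpha_r=2\kappa/\gamma$.

\end{document}
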